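# Tower-Type Boosting Rates for Greedy Generative Forests on Binary Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative forest models tabular data on the common refinement of $T$ trees and is trained greedily, one split at a time. We ask how many splits this training needs to reach generative risk $\varepsilon$, in the worst case over samples and dimensions. We consider binary features, a balanced prior, and a class of losses containing the log, square and Matusita losses. Nearly pure leaves are left unsplit, and we assume that every box that is not nearly pure has a split of edge $\gamma$. One tree then needs only $(1/\varepsilon)^{O(1/\gamma^2)}$ splits. We prove that for $\gamma,\varepsilon$ below absolute constants and $2\le T\le\gamma^{-1/2}$, the answer is a tower of twos of height $\Theta(\gamma^{-2}\log(1/\varepsilon))$. For forests of stumps the height is $\Theta(\gamma^{-1}\log(1/\varepsilon))$, and no number of trees $T\ge2$ gives a height of smaller order.

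## 1 Introduction

Trees are among the strongest models for tabular data, and their training comes with boosting guarantees that do not depend on the dimension. The generative forests of Nock and Guillame-Bert [1] combine trees in an unusual way: a cell of the model is the intersection of one leaf from each of $T$ trees. One split can cut many cells at once, which suggests that more trees should train faster. The boosting theorem of [1] states that $J$ splits of their algorithm, GF.Boost, decrease the risk by an amount of order $\gamma^2T\log(1+J/T)$. This cannot hold as stated (Remark 4.3), so it is natural to ask what the additional trees do to the worst-case rate.

**In this paper**, we answer this question for binary features, assuming that every box that is not nearly pure has a split of edge $\gamma$. This assumption is enough for one tree to converge polynomially. We show that a second tree turns the polynomial into a tower, and we find the order of its height.

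| Trees | Worst-case number of splits to reach risk $\varepsilon$ |
|---|---|
| $T=1$ | at most $2^{O(\gamma^{-2}\log(1/\varepsilon))}$ (essentially [2]) |
| $2\le T\le\gamma^{-1/2}$ | tower of height $\Theta(\gamma^{-2}\log(1/\varepsilon))$ |
| stumps | tower of height $\Theta(\gamma^{-1}\log(1/\varepsilon))$ |
| any $T\ge2$ | tower of height between these two orders |

*Table 1: Rates of GF.Boost in the setting of Sections 3 and 4, for small $\gamma$ and $\varepsilon\le1/16$.*

The lower bounds hold with exact split search and however ties are broken. They are due to greedy training and not to the models, since each hard instance has risk at most $\varepsilon$ under some forest of $O(\log(1/\varepsilon))$ stumps. The instances have tower-type dimension, so they limit dimension-free guarantees and do not predict behaviour on benchmarks. Proofs are in the Appendix.

## 2 Related work

Kearns and Mansour [2] proved the rate $(1/\varepsilon)^{O(1/\gamma^2)}$ for a greedy tree with Matusita's criterion, which we use as a potential. Their analysis was transferred to generative trees in [3]. The proof in [1] relies on the boosting framework of [4]. Assuming a useful split in every box is also the basis of the sufficient impurity decrease condition, under which CART converges polynomially [5, 6]. Lower bounds for greedy heuristics, such as [7, 8], compare one greedy tree with the best tree. Like them, we distract the algorithm with weakly informative features. We know of no earlier tower-type bound for greedy trees or forests.

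Towers are familiar from regularity lemmas. Our upper bounds adapt Szemerédi's energy increment argument [9]. Our first construction uses levels whose features are indexed by the values of earlier bits, an idea from the lower bounds of Gowers [10], Green [11], and Hosseini, Lovett, Moshkovitz and Shapira [12]. Those constructions exclude every small regular partition. Here small good partitions necessarily exist, and the task is to keep the algorithm away from them while every box offers a useful split.

## 3 Basic definitions

Let $[k]=\{1,\dots,k\}$, and let $\mathrm{tw}(y)$ be a tower of $\lfloor y\rfloor$ twos. The domain is $\mathcal X=\{-1,1\}^d$, with uniform measure $U$. The empirical measure $R$ is any probability measure with rational masses. A *box* is obtained by fixing some features, and the other features are *free* in it. The prior is $1/2$.

**Loss functions.** We assume that the Bayes risk $L$ of the loss satisfies
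$$L(0)=L(1)=0,\quad L(\tfrac12)=1,\quad L(q)\le2\sqrt{q(1-q)},\quad L(q)+2q^2\text{ is concave}.$$
The log, square and Matusita losses do so after scaling. Put $F(r,u)=\frac{r+u}2L\big(\frac r{r+u}\big)$. This function is concave, homogeneous and nondecreasing, and $\min(r,u)\le F(r,u)\le\sqrt{ru}$.

The *affinity* of a set is $A(C)=\sqrt{R(C)U(C)}$. For a partition $\mathcal P$, let
$$\mathbb L(\mathcal P)=\sum_{C\in\mathcal P}F(R(C),U(C)),\qquad A(\mathcal P)=\sum_{C\in\mathcal P}A(C).$$
Splitting a cell increases neither quantity. The bounds on $F$ and Cauchy–Schwarz give
$$A(\mathcal P)^2/2\le\mathbb L(\mathcal P)\le A(\mathcal P).\tag{1}$$

The generator $G$ of $\mathcal P$ draws a cell according to $R$ and then a uniform point in it. Its *likelihood ratio risk* [1] is the $U$-average of the Bregman divergence of $-F(\cdot,1)$ between $dR/dU$ and $dG/dU$. The linear term of the divergence averages to zero on each cell, so this risk is
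$$\mathbb D(\mathcal P)=\mathbb L(\mathcal P)-\mathbb L(\text{singletons})\in[0,A(\mathcal P)].$$

## 4 Generative forests: training and weak learning

**Splits.** If feature $i$ is free in a box $C$ with $R(C)>0$, its *bias* is $b_i(C)=\mathbb E_R[x_i\mid C]$. Its *gain* $g_i(C)$ is the decrease of $\mathbb L$ when $C$ is split on $i$. In all other cases both are zero. The edge of the split in the sense of [1] is $|b_i(C)|/2$.

**Lemma 4.1.** *Let $r=R(C)>0$, $u=U(C)$ and $b=b_i(C)$.*

1. *We have $b^2r^2u^2/(r+u)^3\le g_i(C)\le|b|\sqrt{ru}$. For fixed $r,u$, the gain is a strictly increasing function of $|b|$.*
2. *The split multiplies the affinity of $C$ by a factor in $[1-b^2/2,\,1-b^2/8]$.*
3. *Over any family of disjoint boxes, $\sum_C|b_i(C)|^{1/2}A(C)\le2\big(\sum_Cg_i(C)\big)^{1/4}$.*

Fix $\kappa\in(0,1/4]$. A box is *open* if $\kappa\le R(C)/(R(C)+U(C))\le1-\kappa$. Otherwise it is nearly pure, and we call it *closed*. A *witness* for $C$ is a feature with $|b_i(C)|\ge2\gamma$.

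**Definition 4.2.** *The measure $R$ satisfies the box weak learning assumption, BWLA$(\gamma,\kappa)$, if every open box has a witness.*

**The algorithm.** GF.Boost starts from $T$ roots. Let $\mathcal P_j$ be the common refinement of the trees after $j$ iterations. The next iteration takes an open leaf $\Lambda$ of largest $R$-mass among all trees. It splits $\Lambda$ on a free feature maximizing
$$\Delta_i(\Lambda)=\sum_{C\in\mathcal P_j,\ C\subseteq\Lambda}g_i(C).$$
Roots win ties between leaves, and other ties are arbitrary. If no leaf is open, nothing changes. We write $T=\infty$ for the forest of stumps, in which every iteration splits a new root.

Skipping closed leaves is our only addition to the algorithm. It matches the condition that the convergence proof of [1] places on split leaves. It has no effect on our lower bounds, where all leaves stay open.

The assumption in [1] concerns the split that the algorithm *selects*, whereas BWLA concerns the data. For one tree, Lemma 4.1 shows that the selected feature is a witness whenever the leaf has one. In a forest it need not be, and our hard instances exploit this.

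**Remark 4.3.** The bound stated in [1] fails under its own assumption. Let $d=J=T$ and let $R$ be a point mass. Every iteration splits a root, which has mixture mass $1$ and posterior $1/2$, with edge $1/2$. The assumption therefore holds with constants independent of $T$. The stated bound gives $\mathbb D(\mathcal P_T)\le1-\Omega(T)$, which is negative for large $T$.

## 5 Boosting rates for generative forests

Below, $0<\varepsilon\le1/16$, and $c_0,c_1,\gamma_0>0$ are absolute constants that we have not optimized.

**Upper bounds.** Forests do converge at a dimension-free rate.

**Theorem 5.1.** *Let $0<\gamma\le1/2$ and $\kappa=(\gamma^2\varepsilon/24)^2$, and let $R$ satisfy BWLA$(\gamma,\kappa)$. Every run has $\mathbb D(\mathcal P_J)\le\varepsilon$ in each of the following cases:*

- *(a) $T=1$ and $J\ge(1/\varepsilon)^{c_1/\gamma^2}$;*
- *(b) $T$ is arbitrary and $J\ge\mathrm{tw}(c_1\gamma^{-2}\log(1/\varepsilon))$;*
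- *(c) $T=\infty$ and $J\ge\mathrm{tw}(c_1\gamma^{-1}\log(1/\varepsilon))$.*

The tower arises because different cells can have different witnesses. Collecting them can take one split per cell, and these splits create exponentially many new cells.

**Lower bounds.** Our main results show that both heights have the right order.

**Theorem 5.2.** *Let $\gamma\le\gamma_0$, $\kappa\in(0,1/4]$ and $2\le T\le\gamma^{-1/2}$. There are $d$ and $R$ satisfying BWLA$(\gamma,\kappa)$ such that every run has $\mathbb D(\mathcal P_J)>\varepsilon$ for all $J\le\mathrm{tw}(c_0\gamma^{-2}\log(1/\varepsilon))$.*

**Theorem 5.3.** *Let $\gamma\le\gamma_0$, $\kappa\in(0,1/4]$ and $2\le T\le\infty$. For each loss as in Section 3, there are $d$ and $R$ satisfying BWLA$(\gamma,\kappa)$ such that every run has $\mathbb D(\mathcal P_J)>\varepsilon$ for all $J\le\mathrm{tw}(c_0\gamma^{-1}\log(1/\varepsilon))$.*

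By Theorem 5.1(c), some restriction on $T$ in Theorem 5.2 is necessary.

Both constructions must supply a witness in every open box, including boxes that the algorithm never visits. The next lemma does this with duplicated columns.

**Lemma 5.4.** *Let $R_0$ be a rational measure of full support on a set of* base *features. Take a nonempty finite family of rational-valued functions $f$ of these features, with $|f|\le1$, called* probes. *Suppose that*

> **(P)** *every box $C$ of base features has a witness, or a probe with $|\mathbb E_{R_0}[f\mid C]|\ge2\gamma$.*

*For each probe $f$, append $N$ identical binary features whose common value has mean $f(x)$ given the base features $x$, independently across probes. For large $N$, the resulting $R$ satisfies BWLA$(\gamma,\kappa)$, and $\mathbb D(\mathcal P)\ge\mathbb L(\mathcal P)-\varepsilon/2$ for all $\mathcal P$.*

On a box $C$ of base features, a copy of $f$ has bias $\mathbb E_{R_0}[f\mid C]$. Stumps on $n$ copies of one probe have affinity at most $2^{(1-n)/2}$, so $O(\log(1/\varepsilon))$ of them solve the instance. We arrange that the algorithm does not select a single copy in the time allowed.

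In Theorem 5.2, the witnesses of a leaf go unused because another tree has already accounted for their bias. In Theorem 5.3, they go unused because their bias is carried by cells of very small total volume. Each exponentiation costs a fraction $O(\gamma^2)$ of the lower bound on the risk in the first construction, and $O(\gamma)$ in the second.

## 6 Conclusion

On binary features and under BWLA, choosing splits greedily for the common refinement can be non-elementarily slower than growing one tree. There is a simple safeguard. If every second iteration is spent on one reserved tree, grown as though it were alone, the polynomial rate returns, because refinement does not increase the risk. We leave open how the tower height passes from $\gamma^{-2}\log(1/\varepsilon)$ to $\gamma^{-1}\log(1/\varepsilon)$ as $T$ grows, and what upper bounds hold for continuous features.

# Appendix

Section I proves the two lemmas of the main text. Sections II, III and IV prove Theorems 5.1, 5.2 and 5.3. Auxiliary lemmas are labelled by letters.

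## I Proofs of Lemmas 4.1 and 5.4

**Proof of Lemma 4.1.** We have
$$g_i(C)=F(r,u)-\tfrac12F(r(1+b),u)-\tfrac12F(r(1-b),u).$$
Put $s=r+u$ and $s_\pm=s\pm rb$. The children have relative mixture weights $s_\pm/(2s)$, and their posteriors differ by $2ru|b|/(s_+s_-)$. Concavity of $L(q)+2q^2$ gives
$$g_i(C)\ge\frac s2\cdot2\cdot\frac{s_+s_-}{4s^2}\Big(\frac{2rub}{s_+s_-}\Big)^2\ge\frac{b^2r^2u^2}{s^3}.$$
The upper bound follows from $F(r(1+|b|),u)\ge F(r,u)$ and $F(r(1-|b|),u)\ge(1-|b|)F(r,u)$. The gain is even and convex in $b$ and vanishes only at $0$, so it increases strictly with $|b|$.

The factor in part 2 has square $(1+\sqrt{1-b^2})/2\in[1-b^2/2,\,1-b^2/4]$, which gives the claim. Part 3 follows from part 1 by Hölder's inequality, since $\sum_C(R(C)+U(C))\le2$. ∎

**Proof of Lemma 5.4.** Let $C$ be open, so $R(C)>0$. If $C$ fixes only base features, (P) gives a witness. If it fixes some but not all copies of a probe, a free copy has bias $\pm1$.

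If $C$ fixes all copies of a probe, then $U(C)\le2^{-N}$. But $R(C)$ is at least the smallest positive mass of $R$, which does not depend on $N$. For large $N$ this contradicts openness.

Finally, $\mathbb L(\text{singletons})\le U(\operatorname{supp}R)^{1/2}\le2^{(1-N)/2}$, and we take $N$ large enough for this to be at most $\varepsilon/2$. ∎

## II Proof of Theorem 5.1

It suffices to show $A(\mathcal P_J)\le\varepsilon$. Let $H=\lceil2\gamma^{-2}\ln(4/\varepsilon)\rceil$, so that $(1-\gamma^2/2)^H\le\varepsilon/4$. By Lemma 4.1, splitting a box on a witness multiplies its affinity by at most $1-\gamma^2/2$.

**Lemma A.** *Disjoint closed boxes have total affinity at most $2\sqrt\kappa$. For $\tau\in(0,1]$, after at least $2T/(\kappa\tau)$ iterations every open leaf has $R$-mass less than $\tau$.*

*Proof.* A closed box has $A(C)\le\sqrt\kappa\,(R(C)+U(C))$. An open node of mass at least $\tau$ has $U(C)\ge\kappa\tau$, hence depth at most $\log_2(1/(\kappa\tau))$. Each tree has fewer than $2/(\kappa\tau)$ such nodes. As long as one of them is a leaf, every iteration splits one. Once none is a leaf, no new one can appear. ∎

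**Part (a).** Every split uses a witness. Apply Lemma A with $\tau=\varepsilon^22^{-H}/4$. Leaves of depth at least $H$ have total affinity at most $\varepsilon/4$, and so do closed leaves. There are at most $2^H$ other leaves, of total affinity at most $\sqrt{2^H\tau}=\varepsilon/2$. Thus $8\cdot2^H/(\kappa\varepsilon^2)=(1/\varepsilon)^{O(1/\gamma^2)}$ iterations suffice.

**Lemma B.** *Let $j'=\lceil2(j+1)^2/\kappa^2\rceil$. There is $\mathcal B\subseteq\mathcal P_j$, of total affinity at most $3\sqrt\kappa$, such that for every feature $i$,*
$$\sum_{C\in\mathcal P_j\setminus\mathcal B}g_i(C)\le\mathbb L(\mathcal P_j)-\mathbb L(\mathcal P_{j'}).$$

*Proof.* If $j<T$, the next iteration splits a root, and $\mathcal B=\emptyset$ works.

Otherwise consider the at most $j+1$ leaves of the first tree at time $j$. Let $\mathcal B$ consist of the cells in those leaves that are closed or have mass less than $\tau=\kappa/(j+1)$. Their total affinity is at most $2\sqrt\kappa+\sqrt\kappa$.

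By Lemma A, each other leaf $\Lambda$ is split at some iteration $t+1\in(j,j']$. Write $\mathbb L_\Lambda$ for the contribution of cells inside $\Lambda$, and $\mathcal P\vee i$ for $\mathcal P$ refined by feature $i$. The greedy choice gives
$$\mathbb L_\Lambda(\mathcal P_{j'})\le\mathbb L_\Lambda(\mathcal P_{t+1})\le\mathbb L_\Lambda(\mathcal P_t\vee i)\le\mathbb L_\Lambda(\mathcal P_j\vee i).$$
Sum over these leaves, and note that the contribution of the remaining leaves does not increase. ∎

**Part (b).** Start at a time $j_0\ge1/\kappa$ and apply the map $j\mapsto j'$ successively $n=\lceil2^{4j_0}/\kappa^2\rceil$ times. On one of the resulting intervals $[j,j']$, the value of $\mathbb L$ falls by at most $1/n$.

Split every open cell of $\mathcal P_{j_0}$ on a witness, and let $\mathcal Q$ be the common refinement of the result with $\mathcal P_j$. Then
$$A(\mathcal Q)\le(1-\gamma^2/2)A(\mathcal P_{j_0})+2\sqrt\kappa.$$
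Also, $\mathcal Q$ arises from $\mathcal P_j$ by splitting each cell at most once, using at most $|\mathcal P_{j_0}|\le2^{j_0}$ features in total. Lemma B and parts 2 and 3 of Lemma 4.1 give
$$A(\mathcal P_j)-A(\mathcal Q)\le3\sqrt\kappa+2^{j_0}n^{-1/4}\le4\sqrt\kappa.$$
Hence $A(\mathcal P_j)\le(1-\gamma^2/2)A(\mathcal P_{j_0})+6\sqrt\kappa$. After $H$ such stages, the affinity is at most $\varepsilon/4+12\sqrt\kappa/\gamma^2<\varepsilon$.

For $j\ge1/\kappa$ we have $j'\le j^5$. A stage therefore ends by time $j_0^{5^n}$, which is at most four iterated exponentials of $j_0$. Starting from $\lceil1/\kappa\rceil$, the total time is at most $\mathrm{tw}(O(H))$.

**Part (c).** Now $\mathcal P_j$ is the partition by a set $S_j$ of features. Start at $j_0\ge1/\kappa$, and let $n$ be the least positive integer with
$$2^{j_0+H}\cdot2\gamma^{-1/2}n^{-1/4}\le\gamma\varepsilon/8.$$
Since $H,1/\gamma,1/\varepsilon\le j_0$, we have $n=2^{O(j_0)}$. At some time $j\in[j_0,j_0+n)$, every feature has total gain at most $1/n$ on $\mathcal P_j$.

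Choose a witness for each open box and split the cells of $\mathcal P_{j_0}$ recursively on these witnesses. Stop at a box if it is closed, if it lies $H$ splits below $\mathcal P_{j_0}$, or, failing these, if its witness is outside $S_j$. This gives at most $2^{j_0+H}$ boxes, each a union of cells of $\mathcal P_j$. Their total affinity is at most $A(\mathcal P_{j_0})$. Boxes of the first two kinds contribute at most $2\sqrt\kappa+\varepsilon/4\le\varepsilon/2$.

Let $C$ be of the third kind, with witness $i\notin S_j$. Let $V$ be the union of the cells $C'\subseteq C$ of $\mathcal P_j$ with $|b_i(C')|\ge\gamma$. Since $i$ is free in every cell,
$$2\gamma R(C)\le\sum_{C'\subseteq C}R(C')|b_i(C')|\le R(V)+\gamma R(C).$$
Thus $R(V)\ge\gamma R(C)$, and the cells in $C\setminus V$ have total affinity at most $\sqrt{1-\gamma}\,A(C)\le(1-\gamma/2)A(C)$. By part 3 of Lemma 4.1, those in $V$ have total affinity at most $2\gamma^{-1/2}n^{-1/4}$. Summing over all boxes,
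$$A(\mathcal P_j)\le\Big(1-\frac\gamma2\Big)A(\mathcal P_{j_0})+\frac\gamma2\cdot\frac\varepsilon2+\frac{\gamma\varepsilon}8.$$
After $\lceil2\gamma^{-1}\ln(4/\varepsilon)\rceil$ stages, the affinity is at most $\varepsilon/4+3\varepsilon/4$. We start from $\lceil1/\kappa\rceil$, and each stage adds $O(1)$ to the tower height. ∎

## III Proof of Theorem 5.2

Here and in Section IV, $\gamma_0$ is small enough for the stated inequalities, and $\theta$ is a rational number in $[8\gamma,9\gamma]$.

### III.1 The construction

**Parameters.** Let $K=\lfloor\ln(1/(4\varepsilon))/(4\theta^2)\rfloor$, and define
$$\beta_h=\frac1{200Th^2},\quad n_0=\lfloor\gamma^{-1/5}\rfloor,\quad\ell_k=\Big\lfloor\frac{n_{k-1}}{100}\Big\rfloor,\quad M_k=2^{\ell_k},\quad n_k=\lfloor M_k^{1/100}\rfloor.$$
For $k\ge1$ we have $n_k\ge\mathrm{tw}(k)$, $n_k\ge100n_{k-1}$ and $n_k+M_k\le n_{k+1}/2$.

Consider pairs $(t,h)$ of a tree $t\in[T]$ and a *round* $h\in[n_K+M_K]$. A pair is *special of level $k$* if $t\in\{1,2\}$ and $n_k<h\le n_k+M_k$, where $k\in[K]$. Other pairs are *ordinary*. In particular, all pairs with $n_k/2<h\le n_k$ are ordinary.

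**Path features.** Each ordinary pair has an independent *path bit* $\xi_{t,h}\in\{-1,1\}$ of mean $\beta_h$. It also has one *path feature* for each value $\sigma$ of the earlier path bits of $t$. This feature is *active* when those bits equal $\sigma$, and it then equals $\xi_{t,h}$. The path bits can thus be recovered by following the active features.

**Level features.** For $k\in[K]$ and $t\in\{1,2\}$, define four quantities:

- the *key* is the string of path bits of $t$ up to round $n_{k-1}$;
- the *selector* is $\xi_{t,n_k}$;
- the *sign* is $\xi_{3-t,n_{k-1}}$;
- the *window* is the string of the $\ell_k$ path bits of $3-t$ just before the sign.

The key has at least $n_{k-1}/2$ bits. For fixed $t$, the windows and signs of all levels use disjoint bits.

There is a *level feature* $y[k,t,\sigma,s,\omega]$ for each value $(\sigma,s,\omega)$ of the key, selector and window. It belongs to tree $t$. It is *active* when the key and selector are $(\sigma,s)$, and *live* when in addition the window is $\omega$. For each $(k,t)$, exactly $M_k$ features are active and exactly one is live.

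Given the path bits, all features other than the active path features are independent. A live feature has mean $\theta$ times its sign, and the rest are uniform. This defines $R_0$. If $z_{k,t}$ is the live feature times its sign, then
$$\frac{dR_0}{dU}=\prod_{(t,h)\text{ ordinary}}(1+\beta_h\xi_{t,h})\ \prod_{k,t}(1+\theta z_{k,t}).\tag{2}$$
The first product lies in $[0.99,1.01]$, because $T\sum_h\beta_h<0.009$. Under $U$, the path bits and the $z_{k,t}$ are independent and uniform.

**Probes.** For each base feature $i$ we take the probe $f_i=x_i\mathbf 1\{i\text{ is inactive}\}$. We also take *final probes*: the indicator of each value of the path bits of trees 1 and 2 up to round $n_K$.

### III.2 The weak learning assumption

**Lemma C.** *These probes satisfy (P).*

*Proof.* Suppose that a box $C$ violates (P). For each $t$, follow its active path features from round 1 for as long as $C$ fixes them. Let $h_t$ be the first ordinary round whose active feature is free, with $h_t=\infty$ if there is none.

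If $C$ fixes feature $i$, then $|\mathbb E[f_i\mid C]|=\Pr(i\text{ inactive}\mid C)$. So every fixed feature is active with conditional probability more than $3/4$. Its activity cannot force the value of $\xi_{t,h_t}$, since the free feature carrying that bit would then be a witness. Two facts follow:

- the only fixed path features are those we followed;
- every fixed level feature of $(k,t)$ has $n_{k-1}<h_t$.

Given $C$, the path bits that we did not follow therefore have their original law, reweighted by one factor for each $(k,t)$. This factor is $1\pm\theta$ when the live feature is fixed in $C$, and $1$ otherwise.

Choose $t\in\{1,2\}$ with $h_t\le h_{3-t}$. If $h_t>n_K$, a final probe has mean 1, a contradiction. Otherwise put $h=h_t$ if $h_t\le n_0$, and $h=n_k$ if $n_{k-1}<h_t\le n_k$.

At most two factors depend on $\xi_{t,h}$. Among those of tree $t$, none does if $h_t\le n_0$, and only that of level $k$ can otherwise. Indeed, earlier levels do not involve this bit, and later levels have no fixed feature. Among the factors of tree $3-t$, at most one uses the bit in its window or sign. Conditioning on all other path bits and using that $\tanh$ is 1-Lipschitz, we obtain
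$$\big|\mathbb E[\xi_{t,h}\mid C]-\beta_h\big|\le2\operatorname{artanh}\theta\le3\theta.$$

If $h_t\le n_0$, then $\beta_h\ge\gamma^{0.9}/200\ge3\theta+2\gamma$. The free feature carrying $\xi_{t,h}$ is a witness, a contradiction.

Otherwise the selector of $(k,t)$ takes each value with conditional probability at least $1/4$. The box determines the key $\sigma$, the window $\omega$ and the sign. Consider $i=y[k,t,\sigma,+1,\omega]$. If $i$ is free, then $|b_i(C)|\ge\theta/4\ge2\gamma$. If $i$ is fixed, it is inactive with probability at least $1/4$. Both cases are contradictions. ∎

### III.3 The run

Apply Lemma 5.4. A split of a leaf of tree $t$ and depth $h-1$ is *planned* if it uses the active path feature when $(t,h)$ is ordinary, or an active level feature of $(k,t)$ when $(t,h)$ is special of level $k$. Along a branch of planned splits, all $M_k$ active features are used by the end of level $k$.

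**Lemma D.** *Up to renaming the trees, the algorithm proceeds in rounds. For each $h\le n_K+M_K$, round $h$ splits all leaves of depth $h-1$, and every split is planned.*

*Proof.* Assume that all splits so far were planned.

**Order of leaves.** A leaf $\Lambda$ of tree $t$ fixes only features of $t$. The second product in (2) has mean 1 under $U(\cdot\mid\Lambda)$. To see this, average first over the level features of the other trees, and then over the signs of the factors of $t$. Hence
$$0.99\le R(\Lambda)/U(\Lambda)\le1.01.$$
So all leaves are open, and shallower leaves are strictly heavier. This gives the order by rounds.

Let $\Lambda$, in tree $t$, be the next leaf, and let $h$ be the current round. Let $k\ge1$ be least with $h\le n_k+M_k$. Write $m=n_{k-1}$, $M=M_k$ and $\delta_i=\Delta_i(\Lambda)/U(\Lambda)$. We have $T,1/\theta\le m^6$ and $2^{m/100-1}\le M\le2^{m/100}$. Factors $m^{O(1)}$, with absolute exponents, will therefore not affect the comparisons below.

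**Biases on cells.** For a feature $i$ free in a cell $C\subseteq\Lambda$, we have $b_i(C)=\mathbb E_R[\mu_i\mid C]$, where $\mu_i$ is

- $\beta_{h'}\mathbf 1\{i\text{ active}\}$ for a path feature of round $h'$;
- $\theta\cdot\text{sign}\cdot\mathbf 1\{i\text{ live}\}$ for a level feature;
- the probe itself for a copy of a probe.

The first formula holds because the level features fixed in $C$ depend only on path bits of rounds before $h$. The cell determines these bits, so unread path bits keep their original law.

By (2), an event depending only on path features and on levels at most $k$ has $R/U\in[2^{-k},2^k]\subseteq[1/m,m]$. Lemma 4.1 now gives
$$g_i(C)\ge\frac{b_i(C)^2\,U(C)}{8m^2},\qquad\delta_i\le m^2\,\mathbb E_U\big[|\mu_i|\,\big|\,\Lambda\big].\tag{3}$$
For the second bound, use $g_i(C)\le\sqrt m\,R(C)|b_i(C)|$ and the fact that $|\mu_i|$ depends only on path bits.

**Features with little or no gain.** A feature fixed in a cell is active throughout it. A free feature is uniform whenever it is inactive. Hence the following have zero gain: copies of the probes $f_i$, path features of rounds before $h$, level features of levels below $k$, and features inactive throughout $\Lambda$.

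Under $U(\cdot\mid\Lambda)$, the path bits of the other trees are uniform. By (3), $\delta_i\le m^22^{-m/2}$ whenever $\mu_i\ne0$ prescribes at least $m/2$ of these bits. We call such features *negligible*. They include:

- copies of the final probes;
- level features of other trees, of level at least $k$, because of their keys;
- level features of $t$ of level above $k$, because of their windows;
- path features of other trees from rounds after $m$.

The features of $(k,t)$, if there are any, have $\delta_i\le m^2/M$ because of their windows.

**Ordinary rounds.** The planned feature $v$ has bias $\beta_h$ on every cell, so $\delta_v\ge m^{-O(1)}h^{-4}$. Since $h\le2M$, it beats all negligible features. If $t\in\{1,2\}$, then $h\le n_k\le M^{1/100}$, so it also beats the features of $(k,t)$.

We compare the remaining path features cell by cell, using the monotonicity in Lemma 4.1. Those of later rounds have bias in $[0,\beta_h)$ everywhere. For $h\ge2$, another feature of round $h$ has bias in $[0,\beta_h]$ everywhere and is inactive on some cell of $\Lambda$. So $v$ beats them all strictly. For $h=1$, the maximizers are exactly the unused features of round 1, and we name each tree after the one it takes.

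**Special rounds.** Let $v$ be an active feature of $(k,t)$ that is free in $\Lambda$. Every cell determines the window and the sign. Thus $|b_v|=\theta$ on cells making up a fraction $1/M$ of the volume of $\Lambda$, and $\delta_v\ge\theta^2/(8m^2M)$.

The later path features of $t$ belong to rounds after $M$, so they have $\delta_i\le m^2/M^2$. Since $h>m$, every other unplanned feature is negligible or has zero gain. Hence the split is planned. ∎

### III.4 The risk

Every round takes at least one iteration. So for $J\le\mathrm{tw}(K)\le n_K$, only base features have been used. By (2),
$$A(\mathcal P_J)\ge\mathbb E_U\sqrt{dR_0/dU}\ge\sqrt{0.99}\,(1-\theta^2/2)^{2K}.$$
By (1), $\mathbb L(\mathcal P_J)\ge0.49\,e^{-4\theta^2K}\ge1.96\,\varepsilon$. Lemma 5.4 gives $\mathbb D(\mathcal P_J)>\varepsilon$, and $K=\Omega(\gamma^{-2}\log(1/\varepsilon))$. ∎

## IV Proof of Theorem 5.3

### IV.1 The construction

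**Parameters.** In this section, let
$$K=\Big\lfloor\frac{\ln(1/(4\varepsilon))}{2\theta}\Big\rfloor,\qquad n_0=\lfloor\log_2(1/\theta)\rfloor,\qquad n_k=\lfloor2^{n_{k-1}/100}\rfloor.$$
Put $p_1=1/2$, $p_k=\theta$ for $2\le k\le K$, and $p_{K+1}=1$. For $k\in[K]$ we have $n_k\ge\mathrm{tw}(k)$, $n_k\ge100n_{k-1}$ and $p_k\ge8n_k^{-5}$.

**Features.** Number the base features $1,2,\dots$ and group them into consecutive *units*. The first $T$ units are single features, and each later unit has $T$ features. Group the units into $K$ consecutive *blocks*, where block $k$ has $n_k$ *rows* of $n_k$ consecutive units each.

If block $k$ contains a unit of size $T$, then $T<2n_k^2$. So the block has at most $2n_k^4$ features in all cases. For feature $i$ in block $k$, let $\beta_i=n_k^{-5}(1+\eta/i)$, where the rational $\eta\in(0,1]$ is chosen below. The $\beta_i$ decrease strictly and sum to at most $\sum_{k\ge1}4/n_k<0.009$. Any product of factors $1\pm\beta_i$ over distinct features therefore lies in $[0.99,1.01]$.

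**The measure.** Draw $Z\in[K+1]$ with $\Pr(Z=k\mid Z\ge k)=p_k$. Given $Z$, the blocks are independent. In a block $k<Z$, the features are independent with means $\beta_i$. In a block $k\ge Z$, they are uniform subject to every row having product $+1$. This defines $R_0$.

Suppose that every row of blocks $k,\dots,K$ that is fully fixed by a box $C$ has product $+1$. On these blocks, the parity law gives $C$ at least its uniform probability, and the biased law gives it at most $1.01$ times that. Hence $\Pr(C\mid Z=k')\le1.01\Pr(C\mid Z=k)$ for $k'>k$, and
$$\Pr(Z\le k\mid C)\ge\Pr(Z=k\mid C,\ Z\ge k)\ge p_k/2.\tag{4}$$

**Probes.** The probe of *index* 1 is $\theta\Pr(Z=1\mid x)$. For $2\le k\le K+1$, each row of block $k-1$ and each value $a$ of that row give a probe of index $k$, namely $\mathbf 1\{\text{row}=a\}\Pr(Z\le k\mid x)$.

Given a box $C$, let $k-1$ be the last block in which it fully fixes a row, with $k=1$ if there is none. By (4), some probe of index $k$ has mean at least $\theta/4\ge2\gamma$ on $C$. Thus (P) holds, and we apply Lemma 5.4.

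### IV.2 The run

**Lemma E.** *For small enough $\eta$, the following holds until the units are exhausted. Iteration $i\le T$ splits a root on feature $i$. Then, for $h=1,2,\dots$, all leaves of depth $h$ are split. The $r$-th tree to receive a split at depth $h$ uses the $r$-th feature of unit $T+h$ at all its leaves of that depth.*

*Proof.* Assume that this has held so far. The trees then use disjoint sets of features. Each tree uses at most one of the single-feature units and at most one feature of any other unit. Since $T\ge2$, a leaf leaves at least $n_k-1$ features free in every row of block $k$. Hence $R(\Lambda)/U(\Lambda)\in[0.99,1.01]$ for every leaf, so leaves are open and are split in order of depth.

Let $\Lambda$ be the next leaf, $v$ the feature prescribed for it, and $k$ the block of $v$. In each cell $C\subseteq\Lambda$, all earlier units are fixed, while $v$ and all later units are free. Put $q=\Pr(Z\le k\mid C)<1$.

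**Comparison with base features.** A free feature $i$ of block $k'$ whose row has another free feature has bias $\beta_i\Pr(Z>k'\mid C)$.

If instead $v$ is the only free feature of its row, then $b_v(C)=\beta_v(1-q)\pm q$. Here $q=0$ if a fully fixed row of block $k$ has product $-1$. Otherwise $q\ge p_k/2\ge2\beta_v$ by (4). In every case,
$$|b_v(C)|\ge\beta_v(1-q)>0.\tag{5}$$
Each feature $i>v$ has $|b_i(C)|\le\beta_i(1-q)$, so $v$ beats it on every cell. Features of earlier units have zero gain.

Now let $i<v$ lie in the same unit as $v$. Another tree has used $i$ at some node. That node meets $\Lambda$, because the trees use disjoint features. So on some cell of $\Lambda$, feature $i$ has zero gain while $v$ has positive gain. On cells where $i$ is free, the two biases are $\beta_i(1-q)$ and $\beta_v(1-q)$, which coincide at $\eta=0$. Thus $\Delta_v(\Lambda)>\Delta_i(\Lambda)$ at $\eta=0$. There are finitely many configurations of the form described in the lemma. By continuity, one small $\eta>0$ preserves all these strict inequalities.

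**Comparison with probes.** We have $\Pr(Z>k)\ge2^{-k}\ge1/n_k$, and $C$ involves only blocks up to $k$. By (5), $R(C)|b_v(C)|\ge0.99\,n_k^{-6}U(C)$. Lemma 4.1 and Hölder's inequality give
$$\Delta_v(\Lambda)\ge0.98\,n_k^{-12}\sum_{C\subseteq\Lambda}\frac{U(C)^4}{(R(C)+U(C))^3}\ge\frac{0.98\,n_k^{-12}\,U(\Lambda)^4}{(R(\Lambda)+U(\Lambda))^3}\ge\frac{2^{-0.12\,n_{k-1}}}9\,U(\Lambda).\tag{6}$$

For a copy $i$ of a probe of index $k'$, Lemma 4.1 and Cauchy–Schwarz give
$$\Delta_i(\Lambda)^2\le\Big(\sum_{C\subseteq\Lambda}R(C)|b_i(C)|\Big)\Big(\sum_{C\subseteq\Lambda,\ b_i(C)\ne0}U(C)\Big).$$
The first factor is at most $1.01\,U(\Lambda)$ and the second is at most $U(\Lambda)$. One of them is much smaller.

- If $k'=k=1$, the first factor is at most $\theta R(\Lambda)\le1.01\cdot2^{-n_0}U(\Lambda)$.
- If $k'\ge\max(k,2)$, the first factor is at most $R(\Lambda\cap\{\text{row}=a\})$. This box, if nonempty, fully fixes only one row. Its mass is therefore at most $2.02\cdot2^{1-n_{k'-1}}U(\Lambda)$.
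- If $k'<k$, the bias vanishes unless all rows of block $k-1$ have product $+1$. Every cell determines these products, and each row has a feature free in $\Lambda$. So the second factor is at most $2^{-n_{k-1}}U(\Lambda)$.

In all cases $\Delta_i(\Lambda)\le3\cdot2^{-n_{k-1}/2}U(\Lambda)$, which is less than the bound in (6). Hence $v$ is the unique maximizer. ∎

### IV.3 The risk

Every unit takes at least one iteration. So for $J\le\mathrm{tw}(K)\le n_K$, only base features have been used. We have $\Pr(Z=K+1)=\frac12(1-\theta)^{K-1}\ge\frac12e^{-2\theta K}\ge2\varepsilon$, so every cell satisfies $R(C)\ge1.98\,\varepsilon\,U(C)$. Therefore
$$\mathbb L(\mathcal P_J)\ge\sum_{C\in\mathcal P_J}\min(R(C),U(C))\ge1.98\,\varepsilon.$$
Lemma 5.4 gives $\mathbb D(\mathcal P_J)>\varepsilon$, and $K=\Omega(\gamma^{-1}\log(1/\varepsilon))$. ∎
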